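# The Price of *min-max* Prediction of Many Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an online predictor that makes one prediction per round, is scored against $K$ adversarial sequences, and pays the largest of its $K$ total losses. Vaze and Mishra showed that its regret grows linearly with the horizon $T$, already for two binary sequences. We ask how close to the offline optimum it can nevertheless stay, and how this depends on $K$.

For their binary problem, the answer does not depend on $K$. For every $K\ge2$, the optimal competitive ratio is exactly $3/2$ and the minimax regret is $T/6+o(T)$. The optimal ratio is attained by following the leader, except for one random guess after each increase of the offline cost. With $m$ symbols, the ratio is exactly $2-1/\min\{K,m\}$. Against arbitrary experts, it is exactly $2-1/K$.

We then consider the logarithmic loss, where one adaptive code has to compress $K$ sequences. Here the optimal ratio is $\Theta(\sqrt{\log K})$. It is thus unbounded, but smaller than the $\Theta(\log K)$ ratio that is optimal for general vector losses.

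## 1 Introduction

A randomized algorithm can predict any binary sequence of length $T$ with only $O(\sqrt T)$ more expected mistakes than the better constant prediction [7, 9]. Vaze and Mishra [13] introduced a *min-max* version, in which the same predictions are scored against several sequences. Examples are a shared decision judged by users with different preferences, or a classifier judged by annotators who disagree. They proved that the adversarial regret is $\Omega(T)$, and then turned to stochastic inputs. We stay with adversarial inputs and ask:

> *By what factor must the worst-served sequence suffer, and does this factor grow with the number of sequences?*

The formal problem is as follows. There are $K\ge2$ sequences over an alphabet $\mathcal Y$ of size $m\ge2$, and $N$ experts. At time $t$, each expert $e$ announces a distribution $q_{t,e}$ on $\mathcal Y$, and the algorithm $\mathcal A$ chooses a distribution $p_t$. The symbols $b_t^1,\dots,b_t^K$ are then revealed. We consider the **Hamming loss** $\ell(p,b)=1-p(b)$ and the **logarithmic loss** $\ell(p,b)=-\ln p(b)$. Let

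$$L_k=\sum_{t=1}^T\ell(p_t,b_t^k),\qquad L_k(e)=\sum_{t=1}^T\ell(q_{t,e},b_t^k).$$

The costs of the algorithm and of the benchmark are

$$C_{\mathcal A}=\max_k L_k,\qquad C_{\mathsf{OPT}}=\min_e\max_k L_k(e).$$

The **static benchmark** is the case in which the experts are the $m$ constant symbols. With $m=2$ and the Hamming loss, it is the benchmark of [13].

We call $\mathcal A$ **$(\alpha,\beta)$-competitive** if, uniformly over inputs of length $T$,

$$\mathbb E\{C_{\mathcal A}\}\le\alpha\, C_{\mathsf{OPT}}+\beta T+o(T),$$

where $K,m,N$ are fixed. The **optimal ratio** is the infimum of the $\alpha$ achievable with $\beta=0$. The **minimax regret** is the smallest achievable worst-case value of $\mathbb E\{C_{\mathcal A}\}-C_{\mathsf{OPT}}$.

## 2 Related Work

### 2.1 Min-max prediction

The linear lower bound of [13] uses a two-phase input with two binary sequences. On it, any algorithm pays $T/2$ in expectation, while the benchmark pays $T/3+o(T)$. No adversarial upper bound is given there. We show that this input is asymptotically the hardest one, even among inputs with arbitrarily many sequences.

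### 2.2 Online learning with vector costs

Mannor, Perchet and Stoltz [12] and Azar, Feige, Feldman and Tennenholtz [2] study vector outcomes, for which the best static action cannot in general be matched. They obtain sublinear regret against relaxed benchmarks.

The closest positive result is due to Kesselheim and Singla [10]. For the maximum of $K$ nonnegative linear losses over a simplex, they prove that the optimal ratio is $\Theta(\log K)$. Their upper bound applies to the Hamming loss and, by Jensen's inequality, to bounded logarithmic losses. Their lower bound does not apply, because in prediction the losses of different sequences are linked through the common prediction.

### 2.3 Sources of the techniques

Algorithm 2 uses Blackwell's approachability [4], in the exponential-weights form also used by Lee, Noarov, Pai and Roth [11]. The new part is the choice of the target inequalities and the proof that they can be met. The factors $3$ and $2$ arise from triangle inequalities in density estimation [5], and the first case of Lemma 5 is the probability-matching rule familiar from nearest-neighbour classification [8].

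Exponential weights on loads with a doubling budget, used in Algorithm 3, come from online load balancing [1]. So does the use of nested groups in lower bounds [3].

### 2.4 Our Contributions

1. **Static benchmark.** We give an algorithm with $C_{\mathcal A}\le(2-1/m)C_{\mathsf{OPT}}+1$ for all $K$ and $T$ (Theorem 2). For $K\ge m$, this determines the whole trade-off between $\alpha$ and $\beta$ (Corollary 3). For the binary problem of [13], the ratio is $3/2$ and the minimax regret is $T/6+o(T)$, for every $K\ge2$.

2. **Arbitrary experts.** Under the Hamming loss, we achieve ratio $2-1/K$ on every alphabet (Theorem 4). This is optimal when $N\ge K$, even for binary sequences. It also completes the static case, where the optimal ratio is $2-1/\min\{K,m\}$.

3. **Logarithmic loss.** We achieve ratio $O(\sqrt{\log K})$ (Theorem 6), improving on the $O(\log K)$ that follows from [10]. When $N\ge K$, this order is optimal, again even for binary sequences.

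## 3 Assumptions

**Assumption 1 (Information structure).** The sequences and the expert advice are fixed in advance, and all $K$ symbols are revealed after each round.

**Assumption 2 (Bounded logarithmic loss).** In Section 8, a number $B>0$ is known such that $\ell(q_{t,e},b_t^k)\le B$ for all $t,e,k$. Remark 3 removes this assumption when $T$ is known.

Our lower bounds allow randomized algorithms that know $T$. Algorithms 1–3 compute $p_t$ deterministically and do not use $T$.

**Remark 1.** In [13], the algorithm outputs a symbol rather than a distribution. Our lower bounds cover this case, since $p_t$ may be a random point mass. For the upper bounds, draw the symbol from $p_t$. The number of mistakes on sequence $k$ is then a sum of independent indicators with mean $L_k$. By Hoeffding's lemma, the expected maximum over $k$ is at most $C_{\mathcal A}+\sqrt{(T/2)\ln K}$.

We use the following consequence of [6, Theorem 2.3]. Suppose that the losses, or gains, of $n$ options lie in a known interval of length $W$. Then *Hedge* with a decreasing learning rate has, on every sequence and for every $T$, regret at most

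$$2W\sqrt{T\ln n}.\tag{1}$$

## 4 Warmup

For the Hamming loss, some constant ratio is easy to obtain. Run *Hedge* on sequence 1 and ignore the others. For any distributions $p$ and $q$,

$$\ell(p,b^k)-\ell(p,b^1)\le\mathbf 1\{b^k\ne b^1\}\le\ell(q,b^k)+\ell(q,b^1).$$

Summing over time gives $C_{\mathcal A}\le3C_{\mathsf{OPT}}+o(T)$.

The factor 3 is tight for this algorithm. Let $(b^1_t,b^2_t)$ equal $(1,0)$, then $(0,0)$, then $(0,1)$, for $s$ rounds each. The constant prediction $0$ costs $s$. *Hedge* essentially predicts $1$ for $2s$ rounds and then $0$, so it loses $3s-o(s)$ on sequence 2.

For the logarithmic loss, the argument fails altogether, since a prediction that is good for $b^1$ can be arbitrarily bad for $b^k$.

## 5 Lower bounds for all online algorithms

**Theorem 1.** *The following hold on every alphabet.*

*(i) Consider the Hamming loss and the static benchmark. Let $n=\min\{K,m\}$, $s=\lfloor T/(2m-1)\rfloor$ and $\alpha\ge0$. Every algorithm has an input on which*

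$$\mathbb E\{C_{\mathcal A}\}-\alpha C_{\mathsf{OPT}}\ge\Big(2-\frac1n-\alpha\Big)(m-1)s-\frac{\alpha\sqrt s}{2}.$$

*(ii) For the Hamming loss with $N\ge2$ arbitrary experts, the optimal ratio is at least $2-1/\min\{K,N\}$.*

*(iii) For the logarithmic loss with $N\ge K$ experts, the optimal ratio is at least $\frac14\lfloor\sqrt{\log_2K}\rfloor$. This holds even under Assumption 2 with $B=\sqrt{\log_2 K}$.*

The proof is in Appendix A. Part (i) is a direct extension of the input of [13] to $m$ symbols. Parts (ii) and (iii) need different constructions.

## 6 Static benchmark

Throughout this section the loss is the Hamming loss. For a symbol $y$, let

$$A_t(y)=\max_k\#\{s\le t:b_s^k\ne y\},\qquad O_t=\min_yA_t(y),$$

and set $O_{-1}=O_0=0$. Thus $O_t$ is the offline cost of the first $t$ rounds, and $O_t-O_{t-1}\in\{0,1\}$.

### 6.1 Algorithm

> **Algorithm 1: Follow or Guess.** At time $t$:
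>
> 1. If $O_{t-1}>O_{t-2}$, **guess**: let $p_t$ be uniform on $\mathcal Y$.
> 2. Otherwise, **follow**: let $p_t$ be the point mass on a symbol that minimizes $A_{t-1}$.

### 6.2 Guarantee

**Theorem 2.** *For every $K$, every $T$ and every input, Algorithm 1 satisfies*

$$C_{\mathcal A}\le\Big(2-\frac1m\Big)C_{\mathsf{OPT}}+1.$$

*Proof.* The number of guesses in rounds $1,\dots,t$ is exactly $O_{t-1}$. Fix a sequence $k$ and a symbol $y$. The regret on $k$ relative to $y$ after $t$ rounds is

$$R_t=\#\{s\le t:b_s^k=y\}-\sum_{s\le t}p_s(b_s^k).$$

Let $\tau$ be the last round in which the algorithm follows a symbol $y'\ne y$. Every occurrence of $y$ is a mistake for $y'$, so

$$\#\{s\le\tau:b_s^k=y\}\le1+A_{\tau-1}(y')=1+O_{\tau-1}.$$

Each guess has $p_s(b_s^k)=1/m$. Hence

$$R_\tau\le1+(1-1/m)\,O_{\tau-1}.$$

If there is no such round, this inequality holds with $\tau=0$.

After time $\tau$, following $y$ leaves the regret unchanged, and each guess increases it by at most $1-1/m$. There are $O_{T-1}-O_{\tau-1}$ such guesses. Therefore

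$$L_k\le L_k(y)+(1-1/m)\,C_{\mathsf{OPT}}+1.$$

Take $y$ to be the optimal symbol and maximize over $k$. ∎

**Corollary 3.** *Let $K\ge m$, $\rho=2-1/m$ and $0\le\alpha\le\rho$. An $(\alpha,\beta)$-competitive algorithm exists if and only if*

$$\beta\ge\Big(1-\frac\alpha\rho\Big)\Big(1-\frac1m\Big).$$

*In particular, for $m=2$ and every $K\ge2$, the optimal ratio is $3/2$. Moreover, the minimax regret $R^\star(T)$ then satisfies*

$$\frac T6-\sqrt{\frac T{12}}-\frac13\le R^\star(T)\le\frac T6+\frac23 .$$

*Proof.* Mix the distribution of Algorithm 1, with weight $\alpha/\rho$, and the uniform distribution. Since the loss is linear in $p_t$, Theorem 2 bounds the loss on every sequence by

$$\alpha C_{\mathsf{OPT}}+\frac\alpha\rho+\Big(1-\frac\alpha\rho\Big)\Big(1-\frac1m\Big)T.$$

Theorem 1(i) gives the converse, because $(\rho-\alpha)\frac{m-1}{2m-1}=(1-\frac\alpha\rho)(1-\frac1m)$. For the last claim, put $m=2$ and $\alpha=1$ in both bounds. ∎

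By Remark 1, the minimax regret for randomized algorithms that output bits is $T/6+O(\sqrt{T\log K})$.

**Remark 2.** A guess earns the same credit $1/m$ on every sequence. This is why the algorithm need not know which sequence will eventually be the worst, and why $K$ does not enter the bound.

## 7 Extension to Arbitrary Experts

We keep the Hamming loss. The proof of Theorem 2 used the fact that two different experts are never correct together, which fails for general experts. We instead charge the regret on each sequence to the expert's losses on the *other* sequences. For a distribution $p$ and $b\in\mathcal Y^K$, define

$$z_t(k,e;p,b)=\ell(p,b^k)-\ell(q_{t,e},b^k)-\frac1K\sum_{j\ne k}\ell(q_{t,e},b^j)\ \in[-2,1].$$

### 7.1 Algorithm

> **Algorithm 2.** Run the gains version of *Hedge* on the $KN$ pairs $(k,e)$. At time $t$:
>
> 1. Obtain its distribution $\theta_t$.
> 2. Play a distribution $p_t$ that minimizes $\max_{b\in\mathcal Y^K}\sum_{k,e}\theta_t(k,e)\,z_t(k,e;p,b)$ over $p$.
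> 3. Observe $b_t$, and give the pair $(k,e)$ the gain $z_t(k,e;p_t,b_t)$.

The sum in Step 2 is affine in $p$ and separates over the coordinates of $b$. Step 2 is therefore a linear program with $m+K$ variables and $O(mK)$ constraints.

### 7.2 Guarantee

**Theorem 4.** *On every alphabet, Algorithm 2 satisfies*

$$C_{\mathcal A}\le\Big(2-\frac1K\Big)C_{\mathsf{OPT}}+6\sqrt{T\ln(KN)}.$$

*Proof.* The main step is the following one-round statement, proved in Appendix B.

**Lemma 5.** *For any distributions $\mu^1,\dots,\mu^K$ on $\mathcal Y$, there is a distribution $p$ such that, for all $k$ and all $y\in\mathcal Y$,*

$$\langle p,\mu^k\rangle\ge\mu^k(y)-\frac1K\sum_{j\ne k}\big(1-\mu^j(y)\big).\tag{2}$$

Let $b$ have any distribution on $\mathcal Y^K$, and apply the lemma to its marginals. Averaging (2) over $y\sim q_{t,e}$ gives $\mathbb E\{z_t(k,e;p,b)\}\le0$ for all $(k,e)$. By the minimax theorem, the optimal value in Step 2 is at most zero.

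The gain of *Hedge* is thus nonpositive in every round. By (1) with $W=3$, for all $k$ and $e$,

$$L_k\le L_k(e)+\frac1K\sum_{j\ne k}L_j(e)+6\sqrt{T\ln(KN)}.$$

Take $e$ to be the optimal expert and maximize over $k$. ∎

Together with Theorem 1(ii), this shows that the optimal ratio is $2-1/K$ whenever $N\ge K$. For the static benchmark, Theorems 1(i), 2 and 4 show that it is $2-1/\min\{K,m\}$.

## 8 Logarithmic Loss

Suppose that a budget $\Lambda\ge C_{\mathsf{OPT}}$ is known. The load-balancing method [1, 10] weights the sequences exponentially, with a learning rate $\eta$ of order $1/\Lambda$. It pays $(\ln K)/\eta$, which is of order $\Lambda\ln K$.

We instead split each loss at a threshold $\lambda$. The part below the threshold behaves like a Hamming loss and costs $O(\lambda\Lambda)$. For the part above it, we use a property of mixtures: the experts that beat a mixture by more than $\lambda$ have total weight at most $e^{-\lambda}$ in it. This permits a learning rate of order $\lambda/\Lambda$, and so a cost of order $(\Lambda\ln K)/\lambda$. The two costs balance at $\lambda=\sqrt{\ln K}$.

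### 8.1 Algorithm

Let

$$\lambda=\max\{3,\sqrt{\ln K}\},\qquad M=e^{\lambda/2}\ge4.$$

Write $\ell_t^k=\ell(p_t,b_t^k)$ and $\ell_t^k(e)=\ell(q_{t,e},b_t^k)$. Define

$$g_t^k=(\ell_t^k-\lambda)_+,\qquad h_t^k(e)=\big(g_t^k-\ell_t^k(e)\big)_+ .$$

Thus $g_t^k$ is the loss above the threshold, and $h_t^k(e)$ is the part of it that cannot be charged to expert $e$. As before, $O_t$ denotes the offline cost of the first $t$ rounds.

> **Algorithm 3: Thresholded Hedge.** Start the first epoch with $\Lambda=\lambda B$. In each epoch, set $\eta=\lambda/(2\Lambda)$ and start a new copy of *Hedge* on the experts. At time $t$:
>
> 1. Obtain the distribution $\pi_t$ of *Hedge*, and play $p_t=\sum_e\pi_t(e)\,q_{t,e}$.
> 2. Let $\theta_t$ be the distribution on sequences with $\theta_{t,k}\propto\exp(\eta\sum_sg_s^k)$, where $s$ ranges over the earlier rounds of the epoch.
> 3. Observe $b_t$, and give expert $e$ the loss $c_t(e)=\ell_t^1(e)-M\sum_k\theta_{t,k}\,h_t^k(e)$.
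> 4. If $O_t>\Lambda-B$, double $\Lambda$ and start a new epoch.

### 8.2 Guarantee

**Theorem 6.** *Under Assumption 2, on every alphabet, Algorithm 3 satisfies*

$$C_{\mathcal A}\le40\lambda\,C_{\mathsf{OPT}}+20\lambda^2B+24MB\sqrt{T\log_2(4T)\ln N}.$$

*Proof.* Since $p_t$ is a mixture of the experts, $\ell_t^k$, $g_t^k$ and $h_t^k(e)$ all lie in $[0,B]$.

The offline cost grows by at most $B\le\Lambda$ per round. By Step 4, it is therefore at most $\Lambda-B$ at the start of each round, and at most $\Lambda$ at its end. Hence each epoch has an expert $e^\star$ whose loss during the epoch is at most $\Lambda$ on every sequence.

Fix an epoch of length $T'$. Up to inequality (3), all sums over time, including $L_k$, are restricted to this epoch. Put

$$G=\max_k\sum_tg_t^k,\qquad H=\sum_t\sum_k\theta_{t,k}\,h_t^k(e^\star),\qquad R=4MB\sqrt{T'\ln N}.$$

We use three bounds, proved in Appendices C, D and E.

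**Lemma 7.** $L_1+MH\le\Lambda+G/M+R$.

**Lemma 8.** $G\le(1+2\lambda)\Lambda+2MH$.

**Lemma 9.** *For every $k$, $L_k\le L_1+G+2\lambda\Lambda$.*

Both $L_1$ and $H$ are nonnegative. Since $\lambda\ge3$ and $M\ge4$, Lemmas 7 and 8 give

$$G\le(3+2\lambda)\Lambda+2G/M+2R\le3\lambda\Lambda+G/2+2R.$$

Thus $G\le6\lambda\Lambda+4R$. Lemma 7 then gives $L_1\le\Lambda+G/4+R\le2\lambda\Lambda+2R$. By Lemma 9,

$$L_k\le10\lambda\Lambda+6R\qquad\text{for every }k.\tag{3}$$

It remains to sum over the epochs. The last budget is either $\lambda B$ or at most $2(C_{\mathsf{OPT}}+B)$. In both cases it is at most $2C_{\mathsf{OPT}}+\lambda B$, so the budgets sum to at most $4C_{\mathsf{OPT}}+2\lambda B$.

Since $C_{\mathsf{OPT}}\le BT$, there are at most $\log_2(4T)$ epochs. By the Cauchy–Schwarz inequality, the square roots of their lengths sum to at most $\sqrt{T\log_2(4T)}$. Summing (3) proves the theorem. ∎

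Together with Theorem 1(iii), this shows that the optimal ratio is $\Theta(\sqrt{\log K})$ for $N\ge K$ and any fixed $B\ge\sqrt{\log_2K}$.

**Remark 3.** When $T$ is known, Assumption 2 is unnecessary. Mix each expert with the uniform distribution, giving the latter weight $1/(2T)$. This increases $C_{\mathsf{OPT}}$ by at most 1 and allows $B=\ln(2mT)$, so the additive term remains $o(T)$.

**Remark 4.** When $T$ is known, the ratio also holds against the best fixed *mixture* of experts, which is the convex benchmark of *min-max* online convex optimization [13]. Use as experts the at most $(2NT+1)^N$ mixtures whose weights are multiples of $1/(2NT)$. For every weight vector $x$, one of these has weights at least $(1-\frac1{2T})x$ coordinatewise. Its loss on each sequence exceeds that of $x$ by at most 1.

## 9 Conclusions

Although adversarial *min-max* prediction has linear regret, its price depends only mildly on the number of sequences. For binary prediction against a constant, two sequences are as hard as any larger number. Against arbitrary experts, the ratio rises to 2 under the Hamming loss and grows as $\sqrt{\log K}$ under the logarithmic loss.

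Two questions remain open. The first is whether the lower bound $2-1/N$ of Theorem 1(ii) is attained for arbitrary experts when $N<K$, as it is for the constant ones. The second is the leading constant in the $\Theta(\sqrt{\log K})$ ratio.

## Appendix A: Proof of Theorem 1

In each construction, any sequences or experts that are not specified are copies of the first one. The inputs are random but independent of the algorithm. A lower bound on the expectation of $C_{\mathcal A}-\alpha C_{\mathsf{OPT}}$ therefore holds for some fixed input.

### A.1 Static benchmark

Identify $\mathcal Y$ with $\{1,\dots,m\}$, and draw $J$ uniformly from $\{1,\dots,n\}$.

**Prefix.** For $(m-1)s$ rounds, each sequence $k\le n$ outputs the symbol $k$.

**Suffix.** For $ms$ rounds, sequence $J$ outputs independent uniform symbols, and the other sequences $k\le n$ output $J$. In any remaining rounds, all sequences output $J$.

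**Cost of the algorithm.** The prefix is independent of $J$, so the expected loss on sequence $J$ is at least $1-1/n$ per prefix round. In each of the next $ms$ rounds it is $1-1/m$. Thus $\mathbb E\{C_{\mathcal A}\}\ge(2-1/n)(m-1)s$.

**Cost of the benchmark.** The symbol $J$ makes $(m-1)s$ mistakes on each sequence $k\le n$ with $k\ne J$. On sequence $J$ it makes a binomial number $Z$ of mistakes, with mean $(m-1)s$ and variance at most $s$. Hence

$$\mathbb E\{C_{\mathsf{OPT}}\}\le(m-1)s+\tfrac12\mathbb E|Z-\mathbb EZ|\le(m-1)s+\sqrt s/2.$$

Combining the two bounds proves (i).

### A.2 Arbitrary experts

Let $n=\min\{K,N\}$ and let $s$ be even. Set $\tau_i=2^{i-1}s$ for $i<n$, and $\tau_n=\tau_{n-1}$. We use only the symbols 0 and 1.

For $i<n$, **phase $i$** has $\tau_i$ rounds, in which:

- expert $i$ predicts 1 and the other experts predict 0;
- sequence $i$ outputs 1 and the sequences $j>i$ output 0;
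- the sequences $j<i$ alternate between 0 and 1.

For $i\le n$, the **input $\sigma_i$** begins with phases $1,\dots,\min\{i,n-1\}$. These are followed by a suffix of $2\tau_i$ rounds. In the suffix, sequence $i$ consists of independent fair bits, while all other sequences and all experts give 0. The input is padded with all-zero rounds to length $T=2^ns$.

**Cost of the benchmark.** Consider expert $i$ on $\sigma_i$. It makes $\tau_i$ mistakes on each sequence $j>i$. On a sequence $j<i$ it makes

$$\tau_j+\frac12\sum_{l=j+1}^{\min\{i,n-1\}}\tau_l=\tau_i$$

mistakes. On sequence $i$ it errs only in the suffix, a $\mathrm{Binomial}(2\tau_i,1/2)$ number of times. Thus $\mathbb E\{C_{\mathsf{OPT}}(\sigma_i)\}\le\tau_i+\sqrt{\tau_i}$.

**Cost of the algorithm.** Let $X_j$ be the expected sum of $p_t(1)$ over phase $j$. It is the same on $\sigma_j,\dots,\sigma_n$, since these inputs agree through that phase. Considering only sequence $i$ on $\sigma_i$ gives

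$$\mathbb E\{C_{\mathcal A}(\sigma_i)\}\ge\sum_{j<i}X_j+(\tau_i-X_i)+\tau_i\quad(i<n),\qquad \mathbb E\{C_{\mathcal A}(\sigma_n)\}\ge\sum_{j<n}X_j+\tau_n .$$

Divide the $i$th inequality by $\tau_i$ and add. Every $X_j$ cancels, because $\sum_{i=j+1}^n1/\tau_i=1/\tau_j$. We obtain

$$\sum_{i=1}^n\frac{\mathbb E\{C_{\mathcal A}(\sigma_i)\}}{\tau_i}\ge2n-1.$$

Some $i$ therefore has $\mathbb E\{C_{\mathcal A}(\sigma_i)\}\ge(2-1/n)\tau_i$. Since $\tau_i\ge2^{-n}T$, letting $s\to\infty$ proves (ii).

### A.3 Logarithmic loss

Let $d=\lfloor\sqrt{\log_2K}\rfloor$ and $r=2^d$. Index $r^d\le K$ sequences, and equally many experts, by the words in $\{1,\dots,r\}^d$. Draw a word $J$ uniformly.

The input has levels $i=1,\dots,d$. Level $i$ consists of blocks $(i,1),\dots,(i,r)$ of $s$ rounds each, so $T=drs$. In block $(i,c)$:

- sequence $u$ outputs 1 if $(u_1,\dots,u_i)=(J_1,\dots,J_{i-1},c)$, and 0 otherwise;
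- expert $v$ gives the symbol 1 probability $1/2$ if $v_i=c$, and $1/r$ otherwise, with the remaining probability on 0.

Every expert loss is at most $\ln r\le\sqrt{\log_2K}$.

**Cost of the benchmark.** Consider expert $J$ on any sequence $u$. At each level $i$, block $(i,J_i)$ costs $s\ln2$. The other blocks of the level in which $u$ outputs 0 cost at most $s(r-1)\ln\frac r{r-1}\le s$ in total.

The sequence $u$ outputs 1 in at most one block $(i,c)$ with $c\ne J_i$, namely at the first position where $u$ differs from $J$. That block costs $s\ln r$. Hence

$$C_{\mathsf{OPT}}\le sd(1+\ln2)+s\ln r=sd(1+2\ln2).$$

**Cost of the algorithm.** The input through level $i$ depends only on $J_1,\dots,J_{i-1}$. In block $(i,c)$, the bit $b_t^J=\mathbf 1\{J_i=c\}$ is therefore $\mathrm{Bernoulli}(1/r)$ and independent of $p_t$. The expected loss on it is at least its entropy, which is at least $(\ln r)/r$. Thus

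$$\mathbb E\{C_{\mathcal A}\}\ge\mathbb E\{L_J\}\ge drs\cdot\frac{\ln r}{r}=sd^2\ln2.$$

Since $\ln2/(1+2\ln2)>1/4$, letting $s\to\infty$ proves (iii). ∎

## Appendix B: Proof of Lemma 5

Let $\bar\mu=\frac1K\sum_k\mu^k$ and $\gamma=1-1/K\ge1/2$. The right side of (2) equals

$$\psi_k(y)=\bar\mu(y)-\gamma\big(1-\mu^k(y)\big).$$

**Case 1: $\bar\mu(y)\le\gamma$ for every $y$.** Take $p=\bar\mu$. Then

$$\langle p,\mu^k\rangle\ge\bar\mu(y)\mu^k(y)=\bar\mu(y)-\bar\mu(y)\big(1-\mu^k(y)\big)\ge\psi_k(y).$$

**Case 2: $\bar\mu(y^\star)>\gamma$ for some $y^\star$.** Put $\varepsilon_k=1-\mu^k(y^\star)$, so that $\sum_k\varepsilon_k<1$. The symbol $y^\star$ maximizes $\bar\mu$. If $\varepsilon_k\le1/2$, it also maximizes $\mu^k$, and hence $\psi_k$.

If $y^\star$ maximizes every $\psi_k$, then the point mass on $y^\star$ satisfies (2), because $\mu^k(y^\star)\ge\psi_k(y^\star)$.

Otherwise there is exactly one exceptional index, since at most one $\varepsilon_k$ exceeds $1/2$. Say that it is $k=1$. Let $y'\ne y^\star$ maximize $\psi_1$, and write $\varepsilon=\varepsilon_1$. Let $p$ put mass $\varepsilon/K$ on $y'$ and the rest on $y^\star$.

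For $k\ne1$,

$$\langle p,\mu^k\rangle\ge\mu^k(y^\star)-\varepsilon/K\ge\psi_k(y^\star)=\max_y\psi_k(y).$$

For $k=1$, we use $\mu^j(y')\le\varepsilon_j$ for all $j$. This gives

$$\mu^1(y')-\langle p,\mu^1\rangle=\Big(1-\frac\varepsilon K\Big)\big(\mu^1(y')-\mu^1(y^\star)\big)\le\frac{(K-\varepsilon)(2\varepsilon-1)}K,$$

and

$$\frac1K\sum_{j\ne1}\big(1-\mu^j(y')\big)\ge\frac1K\sum_{j\ne1}(1-\varepsilon_j)\ge\frac{K-2+\varepsilon}K .$$

Finally,

$$(K-2+\varepsilon)-(K-\varepsilon)(2\varepsilon-1)=2(1-\varepsilon)(K-1-\varepsilon)\ge0.$$

Hence $\langle p,\mu^1\rangle\ge\psi_1(y')=\max_y\psi_1(y)$. ∎

## Appendix C: Proof of Lemma 7

If $h_t^k(e)>0$, then $\ell_t^k(e)<\ell_t^k-\lambda$, that is, $q_{t,e}(b_t^k)>e^\lambda p_t(b_t^k)$. The $\pi_t$-average of $q_{t,e}(b_t^k)$ is $p_t(b_t^k)$. By Markov's inequality, such experts have total weight at most $e^{-\lambda}=M^{-2}$. Since $h_t^k(e)\le g_t^k$,

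$$\sum_e\pi_t(e)\,h_t^k(e)\le g_t^k/M^2.\tag{4}$$

Next, Jensen's inequality and telescoping give

$$\eta\sum_t\sum_k\theta_{t,k}\,g_t^k\le\sum_t\ln\sum_k\theta_{t,k}e^{\eta g_t^k}=\ln\Big(\frac1K\sum_ke^{\eta\sum_tg_t^k}\Big)\le\eta G.\tag{5}$$

By convexity of $-\ln$, we also have $\sum_e\pi_t(e)\ell_t^1(e)\ge\ell_t^1$. Together with (4) and (5), this yields

$$\sum_t\sum_e\pi_t(e)\,c_t(e)\ge L_1-G/M.$$

On the other hand, $\sum_tc_t(e^\star)\le\Lambda-MH$. The losses $c_t(e)$ lie in $[-MB,B]$, an interval of length at most $2MB$. So (1) gives $L_1-G/M\le\Lambda-MH+R$. ∎

## Appendix D: Proof of Lemma 8

Write $h_t^k=h_t^k(e^\star)$. For the analysis only, define the distribution

$$v_{t,k}\propto\exp\Big(\eta\sum_{s<t}h_s^k\Big).$$

We have $h_s^k\le g_s^k\le h_s^k+\ell_s^k(e^\star)$. Hence, for all $t$ and $k$,

$$\sum_{s<t}h_s^k\le\sum_{s<t}g_s^k\le\sum_{s<t}h_s^k+\Lambda.$$

Comparing numerators and denominators gives $v_{t,k}\le e^{\eta\Lambda}\theta_{t,k}=M\theta_{t,k}$.

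Since $\Lambda\ge\lambda B$, we have $\eta h_t^k\le1$. Telescoping, and using $e^u\le1+2u$ on $[0,1]$, we get

$$\eta\max_k\sum_th_t^k\le\ln K+\sum_t\ln\sum_kv_{t,k}e^{\eta h_t^k}\le\ln K+2\eta\sum_t\sum_kv_{t,k}h_t^k\le\ln K+2\eta MH.$$

Finally, $(\ln K)/\eta=2\Lambda(\ln K)/\lambda\le2\lambda\Lambda$. Therefore

$$G\le\Lambda+\max_k\sum_th_t^k\le(1+2\lambda)\Lambda+2MH.\qquad∎$$

## Appendix E: Proof of Lemma 9

If $b_t^k=b_t^1$, then $\ell_t^k=\ell_t^1$. In every other round, we use $\ell_t^k\le\lambda+g_t^k$. Thus

$$L_k\le L_1+G+\lambda\,\#\{t:b_t^k\ne b_t^1\}.$$

When $b_t^k\ne b_t^1$, the probabilities that $e^\star$ assigns to these two symbols have product at most $1/4$. In such a round, $\ell_t^k(e^\star)+\ell_t^1(e^\star)\ge\ln4>1$. Over the epoch, the left side sums to at most $2\Lambda$, so there are at most $2\Lambda$ such rounds. ∎
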